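# Random Shared Rewards in Multiagent Planning: Synergy Is Easy, Redundancy Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that interact only through a few shared tasks can be coordinated by solving a bilinear program. The standard benchmark for this approach draws the value of each shared task at random and makes the tasks super-additive. We ask whether these two choices affect the complexity of the problem, and show that both do. When the values of $d$ synergistic tasks receive a relative perturbation of size $\sigma\le 1$, an exactly optimal plan can be found in expected time $O(L/\sigma)^{d/2}L^{O(1)}$, where $L$ is the input length. All other data, including the number of agents, may be adversarial. Under standard assumptions, the exponent of $\sigma$ is optimal and the exponent of $L$ must grow linearly with $d$. In contrast, two agents with a single redundant task face a problem that remains NP-hard under perturbations of constant size. A sign condition determines which case applies to every two-agent reward table.

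## 1. Introduction

We study when randomness in the shared rewards makes multiagent planning tractable. The setting is the transition and observation independent decentralized Markov decision process (DEC-MDP), in which each agent controls its own MDP and only the rewards are coupled. This problem is NP-complete when the number of shared rewards is unrestricted (Becker, Zilberstein, Lesser, & Goldman, 2004).

Petrik and Zilberstein (2009) formulated the two-agent problem as a separable bilinear program and identified its dimensionality $d$ as the key parameter. Their offline analysis uses a $d$-dimensional grid with spacing proportional to the error. Their experiments on a Mars rover benchmark reach high precision much sooner than this suggests. In that benchmark, the value of each shared site is random, and two experiments at a site are worth more together than separately. Neither feature enters their analysis. In the worst case, even the distinction between bonuses and penalties is immaterial, since one can be turned into the other by complementing an event and adjusting a local reward.

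We therefore ask what happens when an adversary chooses everything except the values of the $d$ shared tasks, each of which is multiplied by a random factor. The answer has three parts.

1. For *synergistic* tasks, such as those requiring all participants to succeed, the exact problem takes expected polynomial time for every fixed $d$ and any number of agents. On the Mars rover distribution, it takes $2^{O(d)}$ times a polynomial.
2. Every other two-agent reward table is hard already for $d=1$. An example is a task that is accomplished when either agent succeeds.
3. For general synergistic tasks, the exponent of the noise level in our bound is optimal, and the degree of the polynomial must be linear in $d$.

Earlier guarantees for low-rank nonconvex programs are of two kinds. Approximation schemes take time polynomial in $1/\epsilon$ for fixed rank (Vavasis, 1992; Mittal & Schulz, 2013), while exact optimization over general polytopes is NP-hard with one nonconvex direction (Pardalos & Vavasis, 1991; Matsui, 1996). Smoothed analysis (Spielman & Teng, 2004) gives exact algorithms for perturbed inputs. The closest result is that of Kelner and Nikolova (2007), who perturb the subspace on which a low-rank objective depends and bound the number of vertices of the projected polytope. Smoothed bounds on Pareto sets similarly perturb the individual coefficients of the linear criteria (Brunsch & Röglin, 2015). In a DEC-MDP, such perturbations would alter the definitions of the tasks. Ours changes only $d$ numbers and leaves the projected polytopes intact, although they may have exponentially many vertices. To our knowledge, neither the positive result nor the dependence on the sign was known.

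Section 2 defines the model. Section 3 gives the algorithm and its online error bound, and Section 4 bounds its expected running time. Section 5 treats tasks that are not synergistic. Section 6 gives lower bounds for synergistic ones.

## 2. Formulating Shared Tasks as Multilinear Programs

We first define the optimization problem and the perturbation, and then relate them to DEC-MDPs.

**Definition 1.** A *separable multilinear program* with $d$ shared terms is

$$
\underset{x\in X}{\text{maximize}}\quad f_c(x)=r^{\mathsf T}x+\sum_{i=1}^d c_i z_i(x),
\qquad z_i(x)=\prod_{j\in G_i}u_{ij}(x_j).
\tag{1}
$$

Here $X=X_1\times\dots\times X_m$ is a product of nonempty bounded polyhedra, each $G_i$ is a set of $m_i\ge2$ agents, and each $u_{ij}$ is affine. All data are rational. The program is *nonnegative* if every $u_{ij}$ is nonnegative on $X_j$. Its optimal value is denoted by $f_c^*$.

A bilinear term $x^{\mathsf T}Cy$ has this form with $z_i=(C^{\mathsf T}x)_i\,y_i$. When $x$, $y$ and $C$ have nonnegative entries, the program is nonnegative. The vector $r$ is never restricted.

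**Definition 2.** Let $\sigma>0$ be rational and let $R=2^B$. A *$\sigma$-perturbation with $B$ bits* sets $c_i=1+\sigma a_i/R$, where $a_1,\dots,a_d$ are independent and uniform on $\{1,\dots,R\}$.

We write $L$ for the encoding length of the program and $\sigma$, excluding $c$. An algorithm is given $c$ and must solve the perturbed program.

### 2.1 DEC-MDPs

Each agent operates in an acyclic MDP, and $X_j$ is its polytope of state-action visitation probabilities. History-dependent and randomized policies give points of $X_j$, and each vertex corresponds to a deterministic stationary policy (Puterman, 2005). Since Eq. (1) is affine in each $x_j$, some optimal joint policy is deterministic and stationary.

An agent *completes* a task when it uses one of a given set of state-action pairs, at most one of which occurs in any run. Its completion probability is thus linear in $x_j$. A bonus paid when all agents in $G_i$ complete task $i$ gives a nonnegative term of Eq. (1).

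For two agents, we allow any $2\times2$ table of rewards, indexed by which agents complete the task. If the completion probabilities are $p$ and $q$, the expected reward is

$$
\omega(p,q)=\omega_0+\omega_1p+\omega_2q+\omega_{12}pq .
$$

We assume $\omega_{12}\ne0$, since otherwise there is no interaction. The perturbation multiplies the whole table of task $i$ by $c_i$. With $\bar\omega=\omega_0-\omega_1\omega_2/\omega_{12}$, we have

$$
\omega(p,q)=\bar\omega+\frac{(\omega_2+\omega_{12}p)(\omega_1+\omega_{12}q)}{\omega_{12}}.
\tag{2}
$$

**Definition 3.** A table is *synergistic* if the fraction in Eq. (2) is nonnegative on $[0,1]^2$.

For a synergistic table, neither factor in the numerator changes sign on $[0,1]$. The fraction is then a product of two nonnegative affine functions. The constant $c_i\bar\omega$ does not affect the choice of policy, so synergistic tasks give a nonnegative program. A table that is nondecreasing in both arguments is synergistic exactly when it is super-additive, that is, when $\omega_{12}>0$.

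**Example 4.** *A task that needs both agents has $\omega=pq$, which is synergistic. A task that needs either agent has $\omega=p+q-pq$, which is not. A shared site in the Mars rover experiments of Petrik and Zilberstein (2009) has*

$$
\omega=\tfrac1{10}\left(p+q+\tfrac12pq\right)=\tfrac1{20}(p+2)(q+2)-\tfrac15 ,
$$

*multiplied by a uniform factor from $[1,10]$. This is a synergistic table with $\sigma=9$.*

## 3. Solving Nonnegative Programs

The algorithm exploits the classical fact that the geometric mean of nonnegative affine functions is concave. Each shared term is a power of such a mean. Replacing the power by a tangent yields a concave program in the policies of all agents together. It remains to search over the $d$ points of tangency.

### 3.1 The Successive Approximation Algorithm

We discard terms that vanish identically and scale the objective.

**Assumption 5.** The program is nonnegative, and $(1+\sigma)^2z_i(x)\le1$ for all $i$ and all $x\in X$.

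The inequality can be ensured by dividing the objective by an integer of magnitude $2^{O(L)}$. Let $z_i^-$ and $z_i^+$ be the minimum and maximum of $z_i$. They are computed by optimizing each factor separately. Define

$$
T=\prod_{i=1}^d\left[\sqrt{z_i^-},\ (1+\sigma)\sqrt{z_i^+}\right]\subseteq[0,1]^d,
\qquad
\rho=(1+\sigma)\max_i\sqrt{z_i^+/z_i^-},
$$

with $\rho=\infty$ if some $z_i^-$ is zero. For $t\in[0,1]^d$, let

$$
\begin{aligned}
\beta_i(c_i)&=(m_i-1)\,c_i^{-1/(m_i-1)},\\
\phi_c(x,t)&=r^{\mathsf T}x+\sum_i m_i\,t_i^{2-2/m_i}z_i(x)^{1/m_i}-\sum_i\beta_i(c_i)\,t_i^2,\\
\Phi_c(t)&=\max_{x\in X}\phi_c(x,t).
\end{aligned}
$$

The function $\phi_c$ is concave in $x$. The parametrization also separates the random factors from the policies:

$$
\Phi_c(t)=\Gamma(t)-\sum_i\beta_i(c_i)\,t_i^2,
\tag{3}
$$

where $\Gamma$ does not depend on $c$. The point of tangency associated with $x$ is $\tau(x)\in T$, given by

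$$
\tau_i(x)=\sqrt{c_i^{\,m_i/(m_i-1)}z_i(x)} .
$$

**Lemma 6.** *For all $x\in X$ and $t\in[0,1]^d$, we have $\phi_c(x,t)\le f_c(x)$. If $t\le\tau(x)$ componentwise, then*

$$
f_c(x)-\phi_c(x,t)\le2\|\tau(x)-t\|_2^2 .
$$

*Proof.* Substituting the definition of $\tau$ gives

$$
f_c(x)-\phi_c(x,t)=\sum_i c_i^{-1/(m_i-1)}\left[\tau_i^2-m_i\tau_i^{2/m_i}t_i^{2-2/m_i}+(m_i-1)t_i^2\right].
$$

The factor before each bracket lies in $(0,1]$. Each bracket is nonnegative by the inequality of arithmetic and geometric means. If $t_i=0$, the bracket equals $\tau_i^2$. Otherwise, regard it as a function of $\tau_i$. Its value and first derivative vanish at $\tau_i=t_i$. For $\tau_i\ge t_i$, its second derivative is

$$
2+2(1-2/m_i)(t_i/\tau_i)^{2-2/m_i}\le4 .
$$

The bracket is therefore at most $2(\tau_i-t_i)^2$. $\square$

Algorithm 1 searches for the point of tangency of an optimal solution. It represents a cube $t+[0,h]^d$ by its lowest corner $t$. Line 3 takes polynomial time for each cube, as explained in Appendix B.

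---

**Algorithm 1:** TangentSearch$(c,h_{\min})$

1. Set $h\leftarrow1$ and $\mathcal Q\leftarrow\{\mathbf 0\}$.
2. Repeat lines 3–7.
3. For each $t\in\mathcal Q$, find $x_t\in X$ and $v_t$ with $\Phi_c(t)-dh^2\le v_t\le\phi_c(x_t,t)$.
4. Let $\hat t$ maximize $v_t$ over $\mathcal Q$. If $h\le h_{\min}$, return $x_{\hat t}$.
5. Retain the cubes with $v_t\ge v_{\hat t}-3dh^2$.
6. Split each retained cube into $2^d$ cubes of side $h/2$. Let $\mathcal Q$ consist of those that meet $T$.
7. Set $h\leftarrow h/2$.

---

### 3.2 Online Error Bound

The following guarantee holds for every $c\in[1,1+\sigma]^d$. Randomness affects only the running time.

**Proposition 7.** *In the round with side $h$, we have $f_c(x_{\hat t})\ge f_c^*-3dh^2$. Every retained cube satisfies*

$$
\Phi_c(t)\ge f_c^*-6dh^2 .
\tag{4}
$$

*Proof.* Fix an optimal $x^*$. We show by induction that some cube in $\mathcal Q$ contains $\tau(x^*)$. This is true initially. If a cube with corner $t$ contains $\tau(x^*)$, Lemma 6 gives $\Phi_c(t)\ge f_c^*-2dh^2$, and hence $v_t\ge f_c^*-3dh^2$. Since $v_{\hat t}\le f_c^*$, this cube is retained. One of its parts contains $\tau(x^*)$ and therefore meets $T$.

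It follows that $f_c(x_{\hat t})\ge v_{\hat t}\ge f_c^*-3dh^2$ in every round. Any retained $t$ has $\Phi_c(t)\ge v_t\ge v_{\hat t}-3dh^2$, which gives Eq. (4). $\square$

## 4. Offline Bound

A full grid of side $h$ has $h^{-d}$ cubes. We show that the expected number examined is at most polylogarithmic in $1/h$, and is bounded independently of $h$ when $\rho$ is finite. Let

$$
\ell=1+\ln\min\{\rho,1/h\},\qquad \Lambda=\frac{(1+\sigma)^2}{\sigma}\,\ell .
$$

**Theorem 8.** *Under a $\sigma$-perturbation, the expected number of concave programs solved in a round with side $h\ge1/R$ is at most $6^d(240\Lambda)^{d/2}$.*

Each retained cube has $2^d$ parts, and $\Lambda$ does not decrease as $h$ decreases. The theorem thus follows from Proposition 7 and the next lemma. Its proof uses a logarithmic, discrete variant of Minty's (1962) parametrization of monotone sets.

**Lemma 9.** *Let $h\ge1/R$. The expected number of grid cubes of side $h$ in $[0,1]^d$ that meet $T$ and satisfy Eq. (4) is at most $3^d(240\Lambda)^{d/2}$.*

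*Proof.* Write the corners as $t=hk$ with $k\in\mathbb Z^d$. Call $(a,k)$ *good* if the cube at $hk$ meets $T$ and satisfies Eq. (4) for the vector $c$ determined by $a$. The required expectation is the number of good pairs divided by $R^d$.

Among cubes that meet $T$, the index $k_i$ ranges over an integer interval $[k_i^-,k_i^+]$ with

$$
(k_i^-+1)h\ge\sqrt{z_i^-},\qquad k_i^+h\le(1+\sigma)\sqrt{z_i^+}\le1 .
$$

Thus $k_i^+/(k_i^-+1)\le\min\{\rho,1/h\}$, and so $\sum_{k_i^-<j\le k_i^+}1/j\le\ell$. Define

$$
s_i(k_i)=\sum_{k_i^-<j\le k_i}\left\lceil\frac{R}{\ell j}\right\rceil .
$$

The sum has at most $1/h\le R$ terms, so $0\le s_i(k_i)\le2R$. The map $(a,k)\mapsto a+s(k)$ therefore takes at most $(3R)^d$ values. We bound the number of good pairs with the same image.

Let $(a,k)$ and $(a',k')$ be two such pairs, with corresponding vectors $c,t$ and $c',t'$. Eq. (4) and Lemma 6 give

$$
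\Phi_c(t)\ge\Phi_c(t')-6dh^2,\qquad \Phi_{c'}(t')\ge\Phi_{c'}(t)-6dh^2 .
$$

When these inequalities are added, the function $\Gamma$ of Eq. (3) cancels:

$$
\sum_i\big(\beta_i(c_i)-\beta_i(c_i')\big)\big(t_i^2-t_i'^2\big)\le12dh^2 .
\tag{5}
$$

Suppose that $k_i>k_i'$. Since the two pairs have the same image,

$$
c_i'-c_i=\frac\sigma R\big(s_i(k_i)-s_i(k_i')\big)\ge\frac{\sigma(k_i-k_i')}{\ell k_i}.
$$

The derivative of $\beta_i$ is at most $-(1+\sigma)^{-2}$ on $[1,1+\sigma]$. Also, $t_i^2-t_i'^2\ge h^2k_i(k_i-k_i')$. The $i$-th term of Eq. (5) is therefore at least $h^2(k_i-k_i')^2/\Lambda$. The same bound holds by symmetry when $k_i<k_i'$, and trivially when $k_i=k_i'$. Hence

$$
\|k-k'\|_2^2\le12d\Lambda .
$$

Fix $k'$. The unit cubes centered at the integer points $k$ satisfying this inequality have disjoint interiors and lie in a ball of radius $\sqrt d\,(\sqrt{12\Lambda}+1/2)$. Its volume is at most

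$$
\left(2\pi e\,(\sqrt{12\Lambda}+1/2)^2\right)^{d/2}\le(240\Lambda)^{d/2},
$$

where we used $\Lambda\ge4$. The image and $k$ determine $a$. There are thus at most $(3R)^d(240\Lambda)^{d/2}$ good pairs. $\square$

Theorem 8 remains valid until the error is of order $R^{-2}$. Distinct vertex values are separated by a gap proportional to $R^{-1}$. This difference gives an exact algorithm.

**Theorem 10.** *There is an absolute constant $\kappa$ with the following property. A nonnegative program under a $\sigma$-perturbation with $B\ge\kappa L$ bits can be solved exactly in expected time*

$$
O\!\left(\frac{(1+\sigma)^2}{\sigma}\big(1+\min\{\ln\rho,B\}\big)\right)^{d/2}B^{O(1)} .
$$

*The implied constants are absolute. For $\sigma\le1$ and $B=\lceil\kappa L\rceil$, the time is $O(L/\sigma)^{d/2}L^{O(1)}$.*

*Proof.* Run Algorithm 1 with $h_{\min}=1/R$. There are $B+1$ rounds, and the result is within $3d/R^2$ of the optimum. For $j=1,\dots,m$ in turn, replace $x_j$ by a vertex of $X_j$ that is a best response to the other agents. This requires $m$ linear programs and does not decrease the objective. The same procedure shows that $f_c^*$ is attained at a vertex of $X$.

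By Cramer's rule, the coordinates of a vertex of $X_j$ have a common denominator at most $2^{O(L_j)}$, where $L_j$ is the encoding length of $X_j$. Each agent occurs at most once in each product. At a vertex of $X$, the number

$$
Rf_c(x)=R\,r^{\mathsf T}x+\sum_i(R+\sigma a_i)z_i(x)
$$

therefore has denominator at most $D=2^{O(L)}$, independently of $R$ and $a$. Distinct vertex values differ by at least $1/(RD^2)$. Choose $\kappa$ so that $R>3dD^2$. The computed vertex is then optimal. The time bound follows from Theorem 8 and Appendix B. $\square$

For the Mars rover table in Example 4, we have $z_i^+/z_i^-\le9/4$ and $\rho\le15$. The site values are independent of the remaining data, so we may condition on those data.

**Corollary 11.** *Consider Mars rover instances with $d$ shared sites, any number of other sites, any time limit and any duration distributions. Let the shared site values be drawn as in Example 4, with $B\ge\kappa L$ bits. Each round of Algorithm 1 divides the error bound by four and solves $2^{O(d)}$ concave programs in expectation. An optimal joint policy is found in expected time $2^{O(d)}B^{O(1)}$.*

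## 5. Hardness of Redundant Tasks

To see why the sign matters, consider minimizing

$$
-\ln P-\ln Q+cPQ .
$$

The minimum is attained on the entire curve $PQ=1/c$. Changing $c$ moves this curve but does not break the tie along it. We will give the first agent exponentially many choices of $P$, with a small additional cost unless the choice encodes a satisfying assignment. The second agent absorbs the perturbation by adjusting $Q$.

**Theorem 12.** *Fix a rational table $\omega$ that is not synergistic. There are a constant $\alpha>0$ and a polynomial-time reduction from CNF formulas to two-agent DEC-MDPs with one shared task, whose table is $\omega$, with the following property. For every rational $c\in[1,1+\alpha]$, satisfiability can be decided in polynomial time from $c$ and the optimal value at $c$.*

*Consequently, for any fixed $\sigma>0$, an exact algorithm with expected time polynomial in $L$ and $B$ would imply $\mathrm{NP}=\mathrm{ZPP}$.*

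### 5.1 An MDP with Logarithmic Cost

Choose $(p_0,q_0)\in(0,1)^2$ at which the fraction in Eq. (2) is negative, and set

$$
P=\frac{\omega_2+\omega_{12}p}{\omega_2+\omega_{12}p_0},\qquad
Q=\frac{\omega_1+\omega_{12}q}{\omega_1+\omega_{12}q_0}.
$$

Then $\omega=\bar\omega-KPQ$ for a constant $K>0$. Choose a rational $\alpha\in(0,1/8]$ such that both $P$ and $Q$ can take every value in $[e^{-2\alpha},1]$. Since $P$ is affine in $p$, it averages over random transitions just as a probability does.

The *outcome* of a deterministic, possibly history-dependent policy is the pair $(P,w)$, where $w$ is its expected local cost. Its *position* is $t=-\ln P$, and its *excess* is $\xi=w-t$. An outcome is *exact* if its excess is zero. We allow real numbers in the construction and round them later.

For $0<b\le2\alpha$, let $h_j=b2^{-j}$ and define

$$
\lambda_j=\frac1{1+e^{h_j/2}},\qquad
J_j(v)=(1-\lambda_j)v+\ln\!\big(\lambda_j+(1-\lambda_j)e^{-v}\big).
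$$

A *ladder* of range $b$ has states $(j,s)$, where $j$ is a level and $s$ is a residue modulo 4. The agent chooses a state at the top level and then moves downward.

- Level 0 has two states. State $(0,0)$ ends the run with outcome $(1,0)$, and state $(0,1)$ ends it with outcome $(e^{-b},b)$.
- For each residue $s$, state $(j+1,2s)$ has a *copy* action that moves to $(j,s)$ at no cost.
- For each residue $s$, state $(j+1,2s+1)$ has a *mix* action of cost $-J_j(h_j)$. It moves to $(j,s)$ with probability $\lambda_j$ and to $(j,s+1)$ otherwise.

We may also delete chosen states above level 0. Actions that can lead to missing states are removed, as are states left without actions. Let $I_0=\{0,1\}$ and

$$
I_{j+1}=\{2i: i\in I_j\}\cup\{2i+1: i,i+1\in I_j\},
$$

omitting at each level the indices whose residues were deleted. The following lemma is proved in Appendix A.

**Lemma 13.** *The exact outcomes from $(j,s)$ are precisely those with positions $ih_j$, where $i\in I_j$ and $i\equiv s\pmod 4$. Every other outcome from this state has excess at least $h_j^2$.*

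### 5.2 The Reduction

*Proof of Theorem 12.* Let the formula have $n$ variables and $M$ clauses, and put $h=\alpha4^{-n}$.

Consider the literal asserting that variable $k$ has value $v\in\{0,1\}$. Its ladder has range $\alpha$ and top level $2n$. At level $2k$, it keeps only the residues $2v$ and $2v+1$. By Lemma 13, its exact positions are the multiples of $h$ in

$$
Z_k^v=[0,\alpha]\cap\bigcup_{i\equiv2v\ (\mathrm{mod}\ 4)}\big[i\alpha4^{-k},\ (i+1)\alpha4^{-k}\big].
$$

The sets $Z_k^0$ and $Z_k^1$ are disjoint. For every assignment $(v_1,\dots,v_n)$, the position $\alpha\sum_k2v_k4^{-k}$ belongs to all the sets $Z_k^{v_k}$.

Agent 1 moves to a uniformly random clause, chooses one of its literals, and runs the corresponding ladder. Suppose that its outcome for clause $C$ has first coordinate $P_C$ and excess $\xi_C$. Writing $\mathbf E$ for the average over clauses, its overall excess is

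$$
\xi_1=\mathbf E\,\xi_C+\big(\ln\mathbf EP_C-\mathbf E\ln P_C\big)
\ \ge\ \mathbf E\,\xi_C+\tfrac12\operatorname{Var}P_C .
\tag{6}
$$

The inequality holds because $-\ln P$ has second derivative at least 1 on $(0,1]$.

If the formula is satisfiable, the agent can obtain the same exact outcome for every clause, so that $\xi_1=0$. If it is unsatisfiable, this is impossible, since a common exact position would make the chosen literals consistent. Then either some $\xi_C\ge h^2$, or two positions differ by at least $h$. In the latter case, two values $P_C$ differ by at least $e^{-\alpha}h$, and the variance is at least $e^{-2\alpha}h^2/(2M)$. In both cases, Eq. (6) gives

$$
\xi_1\ge\gamma:=\frac{h^2}{8M}.
$$

Agent 2 runs a ladder of range $2\alpha$ without deletions, using $Q$ in place of $P$. It has $O(n+\log M)$ levels, enough for its final spacing $h'$ to satisfy $h'^2\le\gamma/4$. Its excess $\xi_2$ is always nonnegative, and every multiple of $h'$ in $[0,2\alpha]$ is an exact position.

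Set each local reward to $-Ke^{-\alpha}$ times the corresponding cost, and put $\theta=\alpha+\ln c\in[\alpha,2\alpha]$. Let the agents have positions $t_1,t_2$ and costs $w_1,w_2$. Their joint value is $c\bar\omega-Ke^{-\alpha}W$, where

$$
W=w_1+w_2+e^\theta PQ=1+\theta+\xi_1+\xi_2+\psi(\theta-t_1-t_2),
\qquad \psi(v)=e^v-1-v .
$$

If the formula is unsatisfiable, then $W\ge1+\theta+\gamma$ for all policies, since $\psi\ge0$. If it is satisfiable, take $\xi_1=0$. Since $\theta-t_1\in[0,2\alpha]$, agent 2 has an exact position within $h'$ of $\theta-t_1$. Using $\psi(v)\le v^2$ for $|v|\le1$, we obtain $W\le1+\theta+\gamma/4$.

The MDPs have polynomial size and bounded rewards. Rounding their probabilities and local rewards to $N$ bits changes every joint value by at most $2^{-N}\operatorname{poly}(n,M)$, uniformly in $c$. A polynomial $N$ makes this smaller than $Ke^{-\alpha}\gamma/8$. The two cases are then distinguished by comparing the optimal value with

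$$
c\bar\omega-Ke^{-\alpha}(1+\theta+\gamma/2),
$$

computed to polynomially many bits.

Finally, for fixed $\sigma$, the event $c\le1+\alpha$ has probability bounded below by a positive constant. Sampling $c$ conditionally on this event increases the expected time of an exact solver by at most a constant factor. This gives a zero-error algorithm for satisfiability with expected polynomial time. $\square$

Theorems 10 and 12 together classify all two-agent tables.

**Corollary 14.** *Assume $\mathrm{NP}\ne\mathrm{ZPP}$, and fix a table $\omega$, a number $d\ge1$ and a noise level $\sigma>0$. Perturbed two-agent DEC-MDPs with at most $d$ tasks of table $\omega$ can be solved exactly in expected polynomial time if and only if $\omega$ is synergistic.*

## 6. Lower Bounds for Synergistic Tasks

We now examine both parts of the factor $(L/\sigma)^{d/2}$. We use the randomized exponential time hypothesis (ETH) and its strong form (SETH), which originate with Impagliazzo and Paturi (2001). For CNF formulas with $n$ variables and $M$ clauses, ETH excludes bounded-error time $2^{\eta n}\operatorname{poly}(M)$ for some $\eta>0$. SETH excludes time $2^{(1-\eta)n}\operatorname{poly}(M)$ for every $\eta>0$.

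**Theorem 15.** *Consider exact algorithms for two-agent DEC-MDPs with $d$ tasks of table $\omega=pq$, under a $\sigma$-perturbation with $B=\lceil\kappa L\rceil$ bits.*

1. *Under SETH, for any fixed $d\ge1$ and $\eta>0$, no algorithm has expected time $\sigma^{-d/2+\eta}L^{O(1)}$ for all $\sigma\le1$.*
2. *Under ETH, no algorithm has expected time $F(d)L^{o(d)}$ for any function $F$, even when $\sigma=1$.*

The proof uses a small MDP with exponentially many outcomes on a parabola. Like the ladder, it is related to the repeated folding in the polyhedral approximations of Ben-Tal and Nemirovski (2001). In this section, an outcome consists of a completion probability and an expected cost.

**Lemma 16.** *Let $A$ be quadratic on an interval $I\subseteq[0,1]$. There is an acyclic MDP with $O(D)$ states and $D$ binary choices whose deterministic stationary policies correspond bijectively to the outcomes $(p,A(p))$, where $p$ ranges over the midpoints of the $2^D$ equal parts of $I$. Choices $1,\dots,j$ determine which of the $2^j$ equal parts contains $p$.*

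*Proof.* States $(0,0)$ and $(0,1)$ end the run with the outcomes $(p,A(p))$ at the two endpoints of $I$. At state $(j+1,0)$, choice $j+1$ leads to either $(j,0)$ or $(j,1)$. State $(j+1,1)$ moves to each of them with probability $1/2$, at cost $-A''|I|^24^{-j}/8$.

By induction, under a fixed policy the two states at level $j$ have the outcomes at the endpoints of one of the $2^j$ equal parts. Indeed, $(j+1,1)$ then has the outcome at the midpoint, because $A$ is quadratic, while $(j+1,0)$ selects an endpoint. Start the process at $(D+1,1)$. $\square$

*Proof of Theorem 15.* Divide the variables of a formula into $d$ blocks of $k=\lceil n/d\rceil$ variables, padding if necessary. Set

$$
N=\lceil8\sigma dM4^k\rceil,\qquad \Delta=\sigma/N,\qquad h=2^{-N-k},\qquad p_j=2^{j-N}\quad(0\le j\le N).
$$

Define $A$ on $[p_0,1]$ by $A(p_0)=0$, with $A'$ the piecewise linear function satisfying $A'(p_j)=(1+j\Delta)p_j$. On the piece $[p_j,p_{j+1}]$, we have $A''=1+(j+2)\Delta$.

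For a scalar $c\in[1,1+\sigma]$, let $g_c(p)=cp^2/2-A(p)$. Choose $j<N$ with $1+j\Delta\le c\le1+(j+1)\Delta$. The signs of $g_c'$ at the points $p_0,\dots,p_N$ show that $g_c$ attains its maximum $g_c^*$ at a stationary point $p^*\in[p_j,p_{j+1}]$. On this piece $g_c''\ge-2\Delta$, so

$$
g_c(p)\ge g_c^*-\Delta(p-p^*)^2 .
\tag{7}
$$

Thus every value of $c$ produces a nearly flat maximum at some scale.

Apply Lemma 16 to each piece $[p_j,p_{j+1}]$ with $D=j+k$. The resulting probabilities form a grid of spacing $h$. Label each grid point by its last $k$ choices. Each piece is then divided into intervals of length $2^kh$, and each of these contains all $2^k$ labels.

Agent 2 moves to a uniformly random block $i$, chooses a piece, and runs its MDP for task $i$. Agent 1 first moves to a uniformly random clause and chooses a literal. It then proceeds like agent 2, using separate copies of the MDPs. In the copies for the block containing the literal's variable, the choice for that variable is fixed to satisfy the literal. Local rewards are $-1/d$ times the costs.

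Under a deterministic stationary joint policy, let $q_i$ and $p_{iC}$ be the grid points selected for block $i$ and clause $C$. The joint value $V$ satisfies

$$
\begin{aligned}
d^2V&=\sum_i\mathbf E\big[c_ip_{iC}q_i-A(p_{iC})-A(q_i)\big]\\
&=\sum_i\mathbf E\Big[g_{c_i}(p_{iC})+g_{c_i}(q_i)-\frac{c_i}2(p_{iC}-q_i)^2\Big],
\end{aligned}
$$

where $\mathbf E$ again averages over clauses. Put $V_0=2\sum_i g_{c_i}^*$, an efficiently computable rational number.

If the formula is satisfiable, choose each $q_i$ with the label given by a satisfying assignment, in the same piece as the maximizer of $g_{c_i}$ and within $2^kh$ of it. Agent 1 can choose $p_{iC}=q_i$ for all $i$ and $C$. By Eq. (7),

$$
d^2V\ge V_0-2d\Delta4^kh^2\ge V_0-\frac{h^2}{4M}.
$$

If the formula is unsatisfiable, the labels of $q_1,\dots,q_d$ falsify some clause $C$. In the block of the chosen literal, $p_{iC}$ and $q_i$ have different labels, so they differ by at least $h$. Hence

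$$
d^2V\le V_0-\frac{h^2}{2M}.
$$

The optimal value therefore decides satisfiability for every $c\in[1,1+\sigma]^d$.

For part 1, we may assume $\eta<d/2$. Take $\sigma=1/(8dM4^k)$. Then $N=1$ and $L=\operatorname{poly}(n,M)$. The assumed algorithm would decide satisfiability in expected time $2^{(1-2\eta/d)n}\operatorname{poly}(n,M)$.

For part 2, take $\sigma=1$. Both $L$ and the construction time are $(ndM4^k)^{O(1)}$. For any $\eta>0$, a sufficiently large constant $d$ would give expected time $2^{\eta n}\operatorname{poly}(n,M)$.

In both cases, stopping after three times the bound on the expected time gives a bounded-error algorithm. $\square$

With $d=1$, $N=1$ and $c=1$, the construction also shows that one synergistic task is NP-hard without perturbation. Neither synergy nor randomness alone suffices.

## 7. Conclusion and Further Work

The dimensionality of a coordination problem does not by itself determine its complexity under random rewards. A fixed number of synergistic tasks can be solved exactly in expected polynomial time, while one task of any other two-agent type is hard. The positive result also addresses a concern of Petrik and Zilberstein (2009) about scaling multilinear formulations. For nonnegative programs, the number of agents affects the bound only through the input length, and the interaction graph need not be bipartite.

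Parametric uses of the inequality of arithmetic and geometric means are familiar in multiplicative programming (Konno & Kuno, 1992). The accumulation of nearly optimal boxes is known in global optimization as the cluster problem (Du & Kearfott, 1994), and is usually analyzed under a nondegeneracy assumption at the optimum. Lemma 9 needs no such assumption.

Our guarantees concern Algorithm 1, and we have not proved similar ones for the algorithm of Petrik and Zilberstein. We have also not optimized the constants or evaluated the method experimentally. Two theoretical questions remain. Theorem 15 determines the exponent of $L$ only up to a constant factor. In addition, reward tables for three or more agents need not factor as in Eq. (2), so classifying them requires a different argument.

## Appendix A. Proofs

**Proof of Lemma 13.** We use induction on the level. The claim holds at level 0. Assume it at level $j$, and abbreviate $h=h_j\le1/4$, $\lambda=\lambda_j$ and $J=J_j$. Direct calculation gives

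$$
J(0)=J'(0)=0,\qquad J''(v)=\frac1{4\cosh^2\big((v-h/2)/2\big)} .
$$

Thus $J$ is convex and nonnegative, and $J(h)\le h^2/8$. For $|v|\le3h$, we have $J''(v)\ge1/5$. It follows that $J(v)\ge9h^2/10$ whenever $|v|\ge3h$. Moreover, $\min\{\lambda,1-\lambda\}\ge2/5$.

A copy action preserves the outcome. An exact position $ih$ equals $2ih_{j+1}$, and any other outcome has excess at least $h^2\ge h_{j+1}^2$.

Consider a mix action. Suppose that the policies followed from $(j,s)$ and $(j,s+1)$ have positions $t,t'$ and excesses $\xi,\xi'$. The resulting excess is

$$
\lambda\xi+(1-\lambda)\xi'+J(t'-t)-J(h).
$$

There are three cases.

- If either outcome is not exact, the excess is at least $2h^2/5-h^2/8\ge h^2/4=h_{j+1}^2$.
- If both are exact and $t'-t\ne h$, then $(t'-t)/h\equiv1\pmod4$ implies $|t'-t|\ge3h$. The excess is at least $9h^2/10-h^2/8\ge h_{j+1}^2$.
- If both are exact, with $t=ih$ and $t'=(i+1)h$, the excess is zero. Since $\lambda+(1-\lambda)e^{-h}=e^{-h/2}$, the position is $(2i+1)h_{j+1}$.

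Every exact outcome therefore has an index in $I_{j+1}$ with the stated residue. Conversely, each such index is obtained by the corresponding copy or mix action, followed by the policies supplied by the induction hypothesis. $\square$

## Appendix B. Solving the Concave Programs

We use the following result (Grötschel, Lovász, & Schrijver, 1988, Section 4.3). Suppose that a convex body is given by a weak membership oracle, a rational inner ball and a rational outer ball. Then weak linear optimization with tolerance $\eta$ takes oracle time polynomial in the dimension, the encoding lengths and $\log(1/\eta)$.

Choose $H=2^{O(L)}$ with $|\phi_c(x,t)|\le H$ on $X\times[0,1]^d$. In rational coordinates for the affine hull of $X$, consider the convex body

$$
\{(x,v): x\in X,\ -H-2\le v\le\phi_c(x,t)\}.
$$

It contains $X\times[-H-2,-H]$, so linear programming provides an inner ball of radius $2^{-\operatorname{poly}(L)}$. An outer radius $2^{\operatorname{poly}(L)}$ is also available. Membership in $X$ can be tested exactly, and $\phi_c$ can be evaluated to any precision by extracting roots. This gives the weak membership oracle.

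Maximize $v$ with tolerance $\eta$, and contract the resulting point slightly toward the center of the inner ball. This yields a rational point in the body whose value is within $2^{\operatorname{poly}(L)}\eta$ of $\Phi_c(t)$. Taking $\eta=h^22^{-\operatorname{poly}(L)}$ gives the pair $(x_t,v_t)$ in line 3 of Algorithm 1, in time polynomial in $L$, $B$ and $\log(1/h)$.
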